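# Approximating Solutions of Quasi-equilibrium Problems with Active Quasi-nonexpansive Constraints in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mohammadi and Eskandani proved that an extragradient method solves a pseudo-monotone quasi-equilibrium problem with a quasi-nonexpansive, demiclosed constraint mapping $K$, provided that some fixed point of $K$ already solves the problem without the constraint. We remove this proviso when the bifunction is Lipschitz on bounded sets, $K$ is lower semicontinuous, and either the domain is locally compact or $K$ has a linear error bound. We show that every equilibrium point over $\operatorname{Fix}(K)$ then solves the quasi-equilibrium problem. If such a point exists, as it does whenever $\operatorname{Fix}(K)$ is bounded, an extragradient method with sufficiently long inner loops $\Delta$-converges to one, and its Halpern regularization converges strongly. Examples show that lower semicontinuity cannot be omitted and that, in infinite dimension, the linear error bound cannot be replaced by a Hölder one.

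**Keywords:** Error bound, Extragradient method, Hadamard space, Halpern regularization, Quasi-equilibrium problem.

**2020 Mathematics subject classification:** 90C33, 47J25, 53C23.

## 1. INTRODUCTION

A Hadamard space is a complete, uniquely geodesic metric space $(X,d)$ in which
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $td(x,y)$ from $x$. Such a space satisfies the Cauchy–Schwarz inequality [4]
$$d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\le2d(a,b)d(x,y).\tag{1.2}$$
A bounded sequence $\{x_n\}$ *$\Delta$-converges* to $x$ if $x$ minimizes $\limsup_kd(\cdot,x_{n_k})$ for every subsequence $\{x_{n_k}\}$. The $\Delta$-limits of subsequences are called $\Delta$-cluster points. We use the following known facts.

**Lemma 1.1** ([2]; for (vi) see [17]). *Let $A\subset X$ be nonempty, closed and convex, and let $\varphi:A\to\mathbb R$ be convex and lower semicontinuous.*

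(i) *Every bounded sequence in $A$ has a subsequence $\Delta$-converging to a point of $A$, and $\varphi$ is lower semicontinuous along $\Delta$-convergent sequences.*

(ii) *Bounded closed convex sets with the finite intersection property have a common point.*

(iii) *The function $d(\cdot,A)$ is convex, the projection $P_A$ is nonexpansive, and $d^2(x,P_Ax)+d^2(P_Ax,q)\le d^2(x,q)$ for $q\in A$.*

(iv) *For $\lambda>0$, the resolvent $Jx=\operatorname{argmin}_{y\in A}\{\varphi(y)+\frac1{2\lambda}d^2(x,y)\}$ is well defined and nonexpansive on $X$, and*
$$d^2(Jx,q)\le d^2(x,q)-d^2(x,Jx)+2\lambda(\varphi(q)-\varphi(Jx)),\qquad q\in A.\tag{1.3}$$

(v) *If $\lim_nd(x_n,p)$ exists for each $p\in A$ and all $\Delta$-cluster points of $\{x_n\}$ lie in $A$, then $\{x_n\}$ $\Delta$-converges.*

(vi) *For $a_1,\dots,a_k\in X$, the barycenter $b(t)=\operatorname{argmin}_x\sum_it_id^2(x,a_i)$ is continuous on the standard simplex. It lies in every closed convex set containing $\{a_i:t_i>0\}$.*

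Let $C\subset X$ be nonempty, closed and convex, let $f:C\times C\to\mathbb R$, and let $K:C\to2^C$ have nonempty closed convex values. The quasi-equilibrium problem QEP$(f,K)$ asks for $p\in K(p)$ with
$$f(p,y)\ge0\qquad\text{for all }y\in K(p).$$
Its solution set is $S(f,K)$. Throughout, we write
$$Tx=P_{K(x)}x,\qquad D=\operatorname{Fix}(K)=\{x\in C:x\in K(x)\}.$$

Extragradient methods for a fixed constraint set in a Hadamard space were developed in [10, 12]; see [7] for recent work on proximal methods. For a moving constraint set, the finite-dimensional method of [18] assumes that a dual problem is solvable. Building on [8], Mohammadi and Eskandani [15] treated Hadamard spaces under the following conditions.

B1: Each $f(x,\cdot)$ is convex and lower semicontinuous.

B2: Each $f(\cdot,y)$ is upper semicontinuous along $\Delta$-convergent sequences.

B3: For some $c_1,c_2>0$ and all $x,y,z\in C$,
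$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z).$$

B4: $f$ is pseudo-monotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

B5: $K$ is quasi-nonexpansive: $D\neq\emptyset$ and $d(Tx,p)\le d(x,p)$ for $x\in C$, $p\in D$. It is also demiclosed: if $\{x_n\}$ $\Delta$-converges to $x$ and $d(x_n,Tx_n)\to0$, then $x\in D$.

Conditions B3 and B4 give $f(x,x)=0$, and B5 makes $D$ closed and convex [13, Lemma 3.18]. Theorems 2.3 and 4.3 of [15] establish $\Delta$-convergence and strong convergence under the further assumption
$$S^*=\{p\in D:f(p,y)\ge0\ \text{ for all }y\in C\}\ne\emptyset.$$
This assumption excludes every problem whose solutions depend on the constraint $y\in K(p)$. We replace $S^*$ by the larger set
$$V=\{p\in D:f(p,y)\ge0\ \text{ for all }y\in D\},$$
and we add two continuity conditions.

B6: $f$ is Lipschitz on bounded subsets of $C\times C$.

B7: $K$ is lower semicontinuous: if $x_n\to x$ and $y\in K(x)$, then $d(y,K(x_n))\to0$.

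**Definition 1.2.** $K$ has a *Hölder error bound* if for each bounded $B\subset C$ there are $\kappa>0$ and $\theta\in(0,1]$ such that $d(x,D)\le\kappa\,d(x,Tx)^\theta$ on $B$. The bound is *linear* if one can always take $\theta=1$.

The set $V$ is nonempty as soon as $D$ is bounded. Its points are not obviously solutions, because $K(p)$ need not lie in $D$. Our main observation is that B5 and B7 force $V\subset S(f,K)$ in each of the following cases.

R1: $C$ is locally compact.

R2: $K$ has a linear error bound.

R3: $T$ is nonexpansive.

Reductions to a problem with a fixed constraint set are known for jointly convex Nash games [9] and for certain structured quasi-variational inequalities [1]. We are not aware of one derived from quasi-nonexpansiveness, even in Euclidean space.

Under B1–B7 and either R1 or R2, we obtain both conclusions of [15] from $V\ne\emptyset$ alone. The algorithm is a nested version of theirs and uses the same basic operations. In particular, it never projects onto $D$. When $S^*\ne\emptyset$, the theorems of [15] need none of B6, B7 and R1–R3. When $S^*=\emptyset$, some additional hypotheses are unavoidable, since the problem may have no solution (Examples 4.5 and 4.6).

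Section 2 proves the reduction. Section 3 presents the extragradient method and its $\Delta$-convergence. Section 4 proves strong convergence, gives a single-loop result for monotone bifunctions on bounded sets, and contains the examples.

## 2. REDUCTION TO THE FIXED POINT SET

The first two lemmas are versions of classical results (compare [14] for the first). We include proofs to make clear that no compactness of convex hulls is needed.

**Lemma 2.1.** *Let $D$ be nonempty, closed and convex. Let $g:D\times D\to\mathbb R$ be continuous, pseudo-monotone, convex in its second variable and zero on the diagonal. Then*
$$\{p\in D:g(p,y)\ge0\ \ \forall y\in D\}=\{p\in D:g(y,p)\le0\ \ \forall y\in D\}.$$
*This set is closed and convex, and it is nonempty if $D$ is bounded.*

*Proof.* Pseudo-monotonicity gives one inclusion. For $p$ in the second set and $y_t=(1-t)p\oplus ty$, we have $0=g(y_t,y_t)\le tg(y_t,y)$. Dividing by $t$ and letting $t\to0^+$ gives the other inclusion. The second set is closed and convex.

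Take $a_1,\dots,a_k\in D$, with barycenter map $b$. If $g(b(t),a_i)<0$ whenever $t_i>0$, then Lemma 1.1(vi), applied to a sublevel set, gives $g(b(t),b(t))<0$, which is false. The Knaster–Kuratowski–Mazurkiewicz lemma therefore provides $t$ with $g(b(t),a_i)\ge0$ for all $i$. Thus the sets $\{p\in D:g(y,p)\le0\}$ have the finite intersection property. If $D$ is bounded, Lemma 1.1(ii) applies. $\square$

**Lemma 2.2.** *Let $B\subset X$ be nonempty, compact and convex. Every $\Phi:B\to2^B$ with closed graph and nonempty convex values has a fixed point.*

*Proof.* Cover $B$ by finitely many open balls of radius $\varepsilon$ with centers $o_i\in B$. Let $\pi$ be a subordinate partition of unity, viewed as a map into the simplex. Choose $a_i\in\Phi(o_i)$, with barycenter map $b$. Brouwer's theorem gives $t=\pi(b(t))$. So $x_\varepsilon=b(t)$ lies in every closed convex set containing those $a_i$ for which $d(o_i,x_\varepsilon)<\varepsilon$.

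Let $x_\varepsilon\to x$ along a sequence $\varepsilon\to0$, and fix $\eta>0$. By compactness and closedness of the graph, these $a_i$ eventually lie in the closed convex set $\{y:d(y,\Phi(x))\le\eta\}$. Hence so does $x$. As $\eta$ is arbitrary, $x\in\Phi(x)$. $\square$

We shall also use a simple consequence of convexity along geodesics. If $\varphi$ is convex on $C$ and $M$-Lipschitz near $p$, then
$$\varphi(y)\ge\varphi(p)-Md(p,y)\qquad\text{for all }y\in C.\tag{2.1}$$

**Theorem 2.3.** *Assume B5, B7 and one of R1–R3. Let $\varphi:C\to\mathbb R$ be convex and Lipschitz on bounded sets. If $p\in D$ minimizes $\varphi$ over $D$, then $p$ minimizes $\varphi$ over $K(p)$. Consequently, if $f$ satisfies B1 and B6 and vanishes on the diagonal, then*
$$S^*\subset V\subset S(f,K).$$

*Proof.* The last assertion follows from the first with $\varphi=f(p,\cdot)$.

**Case R2.** Fix $y\in K(p)$ and $t\in(0,1)$. Put
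$$x=(1-t)p\oplus ty,\quad w=Tx,\quad y'=P_{K(x)}y,\quad r=d(x,w),\quad \ell=d(p,y).$$
Lemma 1.1(iii) gives $d(w,y')\le d(x,y')$. Hence, by (1.2),
$$d^2(w,y)\le d^2(x,y)+2r\,d(y,y')=(1-t)^2\ell^2+2r\,d(y,y').$$
By B5, $d(w,p)\le t\ell$. Inserting both estimates in (1.1) yields
$$r^2\le(1-t)t^2\ell^2+t\big[(1-t)^2\ell^2+2r\,d(y,y')\big]-t(1-t)\ell^2=2tr\,d(y,y').$$
Thus $r\le2t\,d(y,K(x))$, which is $o(t)$ as $t\to0$ by B7. By R2, $d(x,D)=o(t)$. Therefore
$$\varphi(p)\le\varphi(P_Dx)\le\varphi(x)+o(t)\le\varphi(p)+t(\varphi(y)-\varphi(p))+o(t),$$
and so $\varphi(y)\ge\varphi(p)$.

**Cases R1 and R3.** We approach $p$ by fixed points of perturbed mappings, in the spirit of Browder [5]. Put $\psi=\varphi+\frac12d^2(p,\cdot)$, and let $J_s$ be its resolvent on $C$ with parameter $s>0$. The function $h=2s\psi+d^2(w,\cdot)$ satisfies
$$h((1-t)a\oplus tq)\le(1-t)h(a)+th(q)-(1+s)t(1-t)d^2(a,q).$$
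Taking for $a$ its minimizer $J_sw$, dividing by $t$ and letting $t\to0^+$, we get
$$2s(\psi(J_sw)-\psi(q))\le d^2(w,q)-d^2(w,J_sw)-(1+s)d^2(J_sw,q),\quad q\in C.\tag{2.2}$$
Adding (2.2) for the pairs $(w,J_sw')$ and $(w',J_sw)$ and using (1.2) shows that $J_s$ is $(1+s)^{-1}$-Lipschitz.

The function
$$r(x)=\inf_{x'\in C}\{d(x,x')+d(x',Tx')\}$$
is $1$-Lipschitz and satisfies $r(x)\le d(x,Tx)$. Let $\Phi(x)$ be the set of $w\in C$ such that
$$d(w,p)\le d(x,p)\quad\text{and}\quad d^2(w,q)+r(x)^2\le d^2(x,q)\ \text{ for all }q\in K(x).$$
This set is convex, and it contains $Tx$ by B5 and Lemma 1.1(iii). By B7 and the continuity of $r$, the graph of $\Phi$ is closed.

We claim that for each $s>0$ there are $x_s,w_s\in C$ with
$$x_s=J_sw_s,\qquad w_s\in\Phi(x_s).\tag{2.3}$$
Under R3, let $x_s$ be the fixed point of the contraction $J_sT$ and put $w_s=Tx_s$. Under R1, let $B$ be a closed ball of $C$ centered at $p$, so large that $J_s(B)\subset B$. It is compact by the Hopf–Rinow theorem, and $\Phi(B)\subset B$. Lemma 2.2, applied to $w\mapsto\Phi(J_sw)$, gives (2.3).

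From (2.2) and (2.3) we obtain
$$\varphi(x_s)+\tfrac12d^2(p,x_s)\le\varphi(p),\tag{2.4}$$
$$\psi(x_s)+\frac{r(x_s)^2}{2s}\le\psi(q)\qquad\text{for all }q\in K(x_s).\tag{2.5}$$
By (2.1) and (2.4), the family $\{x_s\}$ is bounded, and hence so is $\{Tx_s\}$. Taking $q=Tx_s$ in (2.5) shows that $r(x_s)\to0$ as $s\to0$. So there are points $x_s'$ with $d(x_s,x_s')\to0$ and $d(x_s',Tx_s')\to0$. By demiclosedness, $\{x_{s_k}\}$ $\Delta$-converges to some $p'\in D$ for a suitable sequence $s_k\to0$. Then
$$\liminf_k\varphi(x_{s_k})\ge\varphi(p')\ge\varphi(p),$$
and (2.4) forces $x_{s_k}\to p$ in the metric.

Now B7 and (2.5) give $\psi(p)\le\psi(q)$ for all $q\in K(p)$. For $y\in K(p)$, take $q=(1-t)p\oplus ty$. This gives
$$0\le t(\varphi(y)-\varphi(p))+\tfrac12t^2d^2(p,y).$$
Divide by $t$ and let $t\to0^+$. $\square$

## 3. Δ-CONVERGENCE OF THE EXTRAGRADIENT METHOD

In this section we assume B1–B6 and $V\neq\emptyset$. By Lemma 2.1, $V$ is closed and convex. Fix
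$$0<\underline\lambda\le\bar\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad\sigma=1-2\bar\lambda\max\{c_1,c_2\}.$$
Theorem 2.3 suggests taking proximal steps over $D$:
$$Q^\lambda(a,x)=\operatorname*{argmin}_{y\in D}\Big\{f(a,y)+\frac1{2\lambda}d^2(x,y)\Big\}.$$
Since $D$ is not given explicitly, we approximate this point by a proximal form of the hybrid steepest descent method [19]. For an integer $m\ge1$, put $\xi_0=x$ and
$$\begin{aligned}\eta_j&=\tfrac12\xi_j\oplus\tfrac12T\xi_j,\\ \zeta_j&=\operatorname*{argmin}_{y\in C}\Big\{f(a,y)+\frac m{2\lambda}d^2(\eta_j,y)\Big\},\\ \xi_{j+1}&=\tfrac1{m+1}x\oplus\tfrac m{m+1}\zeta_j.\end{aligned}$$
Define $Q_m^\lambda(a,x)=\xi_{m^2}$. The algorithm is the following.

**Initialization:** Choose $x_0=u\in C$, $\rho_0=1$, $\lambda_n\in[\underline\lambda,\bar\lambda]$, integers $m_n\ge1$, and $\alpha_n\in[0,1)$ with $\alpha_n\to0$.

**Iterative step:** Compute
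$$y_n=Q_{m_n}^{\lambda_n}(x_n,x_n),\qquad z_n=Q_{m_n}^{\lambda_n}(y_n,x_n).\tag{3.1}$$
If $d(z_n,u)\le\rho_n$, put
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)z_n,\qquad\rho_{n+1}=\rho_n.\tag{3.2}$$
Otherwise *restart*: put $x_{n+1}=u$ and $\rho_{n+1}=\rho_n+1$.

The restart is the expanding truncation device of stochastic approximation [6]. For nonempty bounded $B\subset C$, let
$$\varepsilon_B(m)=\sup\{d(Q_m^\lambda(a,x),Q^\lambda(a,x)):a,x\in B,\ 0<\lambda\le\bar\lambda\}.$$
We call $\{m_n\}$ *admissible* if $\sum_n\varepsilon_B(m_n)<\infty$ for every such $B$. We make no attempt to minimize the inner work.

**Lemma 3.1.** *For bounded $B$, the points $Q^\lambda(a,x)$ and $Q_m^\lambda(a,x)$ with $a,x\in B$, $\lambda\le\bar\lambda$ and $m\ge1$ form a bounded set. Moreover:*

(i) *If $K$ has a Hölder error bound, every $\{m_n\}$ with $\log m_n/\log n\to\infty$ is admissible.*

(ii) *Under R1, $\varepsilon_B(m)\to0$ as $m\to\infty$. There is also a sequence $\{m_n^0\}$, depending on the problem, such that $\{m_n\}$ is admissible whenever $m_n\ge m_n^0$ for all $n$.*

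*Proof.* Fix $p\in D$ and write $\varphi=f(a,\cdot)$, $s=1/(m+1)$ and $\mu=\lambda/m$. Then $(1-s)\mu=s\lambda$. By B6, (2.1) holds with one constant $M$ for all $a\in B$. By (1.3) with $x=q=p$, the resolvent of $\varphi$ with parameter $\mu$ moves $p$ by at most $\mu M$. Nonexpansiveness and B5 give
$$d(\zeta_j,p)\le d(\xi_j,p)+\mu M,$$
$$d(\xi_{j+1},p)\le(1-s)d(\xi_j,p)+s(d(x,p)+\lambda M).$$
Hence $d(\xi_j,p)\le d(x,p)+\lambda M$. The same bound holds for $q=Q^\lambda(a,x)$, by the same argument for the resolvent over $D$. So $q,\xi_j,\eta_j,\zeta_j$ and $P_D\zeta_j$ lie in a ball $B'$ of $C$ with center $p$, whose radius $R>0$ does not depend on $a,x,\lambda,m$. Let $L>0$ be a common Lipschitz constant on $B'$ for the functions $\psi=\lambda\varphi+\frac12d^2(x,\cdot)$.

Put $r_j=d(\xi_j,T\xi_j)$ and $\ell_j=d(\eta_j,\zeta_j)$. Using (1.1) twice, together with (1.3) and B5, we get
$$d^2(\xi_{j+1},q)\le(1-s)\big[d^2(\xi_j,q)-\tfrac14r_j^2-\ell_j^2\big]+2s(\psi(q)-\psi(\zeta_j))+s^2d^2(x,\zeta_j).$$
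Since $q$ minimizes $\psi$ over $D$ and $d(\eta_j,D)\le d(\xi_j,D)$,
$$\psi(q)-\psi(\zeta_j)\le\psi(P_D\zeta_j)-\psi(\zeta_j)\le L(d(\xi_j,D)+\ell_j).$$
As $s\le\frac12$, it follows that
$$d^2(\xi_{j+1},q)\le(1-s)d^2(\xi_j,q)+\big[2sL\,d(\xi_j,D)-\tfrac18r_j^2\big]+\big[2sL\ell_j-\tfrac12\ell_j^2\big]+4s^2R^2.$$

The second bracket is at most $2s^2L^2$. The first is negative if $r_j>4\sqrt{sLR}$. It is therefore at most $2sL\,\omega(4\sqrt{sLR})$, where
$$\omega(t)=\sup\{d(v,D):v\in B',\ d(v,Tv)\le t\}.$$
Bernoulli's inequality gives $(1-s)^{m^2}\le s$. Iterating $m^2$ times, we obtain
$$\varepsilon_B(m)^2\le(8R^2+2L^2)s+2L\,\omega(4\sqrt{sLR}).$$

A Hölder error bound gives $\varepsilon_B(m)=O(m^{-\theta/4})$, which proves (i). Under R1, compactness of $B'$ and demiclosedness give $\omega(t)\to0$ as $t\to0$, so $\varepsilon_B(m)\to0$. Finally, let $B_n$ be the closed ball of $C$ with center $p$ and radius $n$. Choose $m_n^0$ so that $\varepsilon_{B_n}(m)\le2^{-n}$ for all $m\ge m_n^0$. $\square$

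The next lemma is a perturbed form of the usual extragradient estimate [12, 15]. Put $\delta_n=d^2(x_n,y_n)+d^2(y_n,z_n)$.

**Lemma 3.2.** *Suppose that $\varepsilon_B(m_n)\to0$ for every bounded $B\subset C$.*

(i) *For each such $B$ there are numbers $e_n\ge0$ with $e_n\to0$ such that, whenever $x_n\in B$ and $p\in V\cap B$,*
$$d^2(z_n,p)\le d^2(x_n,p)-\sigma\delta_n+e_n.\tag{3.3}$$
*If $\{m_n\}$ is admissible, these numbers can be chosen summable.*

(ii) *If a subsequence $\{x_{n_k}\}$ is bounded and $\delta_{n_k}\to0$, then its $\Delta$-cluster points lie in $V$.*

*Proof.* Drop the index $n$, and put $\hat y=Q^\lambda(x,x)$ and $\hat z=Q^\lambda(y,x)$. By Lemma 3.1, for $x\in B$ the points $y,z,\hat y,\hat z$ lie in a fixed bounded set $B'\supset B$. Both $d(y,\hat y)$ and $d(z,\hat z)$ are at most $\varepsilon=\varepsilon_{B'}(m_n)$. Below, the constants in $O(\varepsilon)$ do not depend on $n$ or $p$.

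(i) Since $\hat y\in D$, B4 gives $f(\hat y,p)\le0$. By (1.3) and B6,
$$d^2(\hat z,p)\le d^2(x,p)-d^2(x,\hat z)-2\lambda f(\hat y,\hat z)+O(\varepsilon).$$
By B3, and by (1.3) for $\hat y$ with $q=\hat z$,
$$\begin{aligned}-2\lambda f(\hat y,\hat z)&\le2\lambda\big[f(x,\hat y)-f(x,\hat z)+c_1d^2(x,\hat y)+c_2d^2(\hat y,\hat z)\big]\\&\le d^2(x,\hat z)-\sigma\big[d^2(x,\hat y)+d^2(\hat y,\hat z)\big].\end{aligned}$$
Combine these inequalities. Replacing $\hat y,\hat z$ by $y,z$ costs a further $O(\varepsilon)$. This proves (3.3), with $e_n$ a constant multiple of $\varepsilon_{B'}(m_n)$.

(ii) Along the subsequence, $d(x,\hat y)\to0$. Since $\hat y\in D$, every $\Delta$-cluster point $q$ lies in $D$. For $w\in D$, (1.3) gives
$$2\lambda f(x,w)\ge2\lambda f(x,\hat y)+d^2(\hat y,w)-d^2(x,w).$$
The right side tends to $0$, by B6 and $f(x,x)=0$. As $\lambda\ge\underline\lambda$, B2 yields $f(q,w)\ge0$. $\square$

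**Lemma 3.3.** *If $\{m_n\}$ is admissible, there are finitely many restarts, and $\{x_n\}$ and $\{z_n\}$ are bounded.*

*Proof.* Fix $p\in V$ and take $e_n$ for $B=\{x\in C:d^2(x,p)\le d^2(u,p)+1\}$. If there were infinitely many restarts, we could find $N$ with $x_N=u$ and $\sum_{n\ge N}e_n\le1$. Induction with (3.3) then shows that, for $n\ge N$,
$$\max\{d^2(z_n,p),d^2(x_{n+1},p)\}\le d^2(u,p)+\sum_{k=N}^ne_k.$$
So $\{z_n\}$ is bounded while $\rho_n\to\infty$, and the restarts stop. This is a contradiction. Thus $\rho_n$ is eventually constant, which gives the boundedness. $\square$

**Theorem 3.4.** *Assume B1–B7, one of R1–R3, and $V\ne\emptyset$; the last condition holds if $\operatorname{Fix}(K)$ is bounded. Let $\alpha_n=0$ and let $\{m_n\}$ be admissible. Then $\{x_n\}$ $\Delta$-converges to a point of $V\subset S(f,K)$.*

*Admissible sequences exist under R1, under R2, and under R3 together with a Hölder error bound.*

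*Proof.* By Lemma 3.3, $\{x_n\}$ is bounded and $x_{n+1}=z_n$ for large $n$. For each $p\in V$, (3.3) holds with summable $e_n$. Hence $\lim_nd(x_n,p)$ exists and $\delta_n\to0$. Lemmas 3.2(ii) and 1.1(v) give $\Delta$-convergence to a point of $V$. The other assertions follow from Theorem 2.3 and Lemmas 2.1 and 3.1. $\square$

Under R1 alone, the sequence $\{m_n^0\}$ may be unknown. The next result does not need it.

**Theorem 3.5.** *Assume B1–B7 and R1, and let $V$ be nonempty and bounded, as it is when $\operatorname{Fix}(K)$ is bounded. If $m_n\to\infty$, then $d(x_n,V)\to0$. In particular, $\{x_n\}$ is bounded and all its cluster points solve QEP$(f,K)$.*

*Proof.* Let $B\supset V$ be bounded and let $\varepsilon>0$. By compactness and Lemma 3.2(ii), $\delta_n$ is bounded away from $0$ for those large $n$ with $x_n\in B$ and $d(x_n,V)\ge\varepsilon$. Apply (3.3) with $p=P_Vx_n$, and recall that $e_n,\alpha_n\to0$. We find $\gamma>0$ such that, for all large $n$ with $x_n\in B$,
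$$d^2(z_n,V)+\alpha_nd^2(u,V)\le\max\{d^2(x_n,V)-\gamma,\ 2\varepsilon^2\}.\tag{3.4}$$
If step $n$ is not a restart, the left side bounds $d^2(x_{n+1},V)$, by convexity.

First take $\varepsilon=1$ and $B=\{x\in C:d^2(x,V)\le d^2(u,V)+2\}$. After a sufficiently late restart, (3.4) keeps all later $x_n$ and $z_n$ in $B$. As in Lemma 3.3, there are finitely many restarts and $\{x_n\}$ is bounded.

Now let $B$ contain $V$ and the whole sequence, and let $\varepsilon$ be arbitrary. Then (3.4) gives $d^2(x_n,V)\le2\varepsilon^2$ for all large $n$. Theorem 2.3 completes the proof. $\square$

## 4. HALPERN'S REGULARIZATION METHOD

Positive weights $\alpha_n$ in (3.2) make the convergence strong. The proof follows the scheme of [15] and rests on the following lemma.

**Lemma 4.1** ([16]). *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

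**Theorem 4.2.** *Assume B1–B7, one of R1–R3, and $V\ne\emptyset$. Let $\{m_n\}$ be admissible, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Section 3 converges strongly to $P_Vu\in S(f,K)$.*

*Proof.* Let $p=P_Vu$, which lies in $S(f,K)$ by Theorem 2.3. By Lemma 3.3, the iterates are bounded, and (3.2) and (3.3) hold for large $n$ with summable $e_n$. Put
$$E_n=\sum_{k\ge n}e_k,\qquad s_n=d^2(x_n,p)+E_n,$$
$$t_n=d^2(u,p)-(1-\alpha_n)d^2(u,z_n)+E_{n+1}.$$
By (1.1) and (3.3), for large $n$,
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n-(1-\alpha_n)\sigma\delta_n.$$

Suppose that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Since $s_n$ and $t_n$ are bounded and $\alpha_n\to0$, we get $\delta_{n_k}\to0$. Pass to a further subsequence along which $t_{n_k}$ tends to its upper limit and $x_{n_k}$ $\Delta$-converges to some $q$. Then $q\in V$ by Lemma 3.2(ii), and $z_{n_k}$ also $\Delta$-converges to $q$. Hence
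$$\limsup_kt_{n_k}\le d^2(u,p)-d^2(u,q)\le0.$$
Lemma 4.1 gives $s_n\to0$. $\square$

For monotone bifunctions on bounded sets, a Hölder error bound makes the inner loops unnecessary. Consider the iteration of [15, Section 4] itself, with $v_0,u\in C$ and $\beta_n\in[\gamma,1-\gamma]$ for some $\gamma>0$:
$$\begin{aligned}x_n&=\beta_nv_n\oplus(1-\beta_n)Tv_n,\\ y_n&=\operatorname*{argmin}_{y\in C}\{f(x_n,y)+\tfrac1{2\lambda_n}d^2(x_n,y)\},\\ z_n&=\operatorname*{argmin}_{y\in C}\{f(y_n,y)+\tfrac1{2\lambda_n}d^2(x_n,y)\},\\ v_{n+1}&=\alpha_nu\oplus(1-\alpha_n)z_n.\end{aligned}\tag{4.1}$$
We change only the parameters, following the idea of iterative regularization [3].

**Theorem 4.3.** *Let $C$ be bounded, and let $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ on $C$. Assume B1, B5–B7, one of R1–R3, and a Hölder error bound. Take*
$$\alpha_n=(n+4)^{-1/2},\qquad\lambda_n=\alpha_n\log(n+4).$$
*Then $V\ne\emptyset$, and the sequence $\{x_n\}$ of (4.1) converges strongly to $P_Vu\in S(f,K)$.*

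*Proof.* By Lemma 2.1 and Theorem 2.3, $p=P_Vu$ exists and lies in $S(f,K)$. For $\tau>0$, apply Lemma 2.1 to the monotone bifunction
$$f_\tau(x,y)=2\tau f(x,y)+d^2(u,y)-d^2(u,x).$$
It gives $q_\tau\in D$ with $f_\tau(w,q_\tau)\le0$ for all $w\in D$.

We first show that $q_\tau\to p$ as $\tau\to\infty$. Taking $w=p$ gives $d(u,q_\tau)\le d(u,p)$. Both $p$ and $q_\tau$ lie in the closed convex set
$$V_\tau=\{q\in D:2\tau f(w,q)\le(\operatorname{diam}C)^2\ \ \forall w\in D\}.$$
These sets decrease to $V$, so $d(u,V_\tau)\to d(u,p)$ by Lemma 1.1(ii). Applying (1.1) to the midpoint of $p$ and $q_\tau$, we get
$$\tfrac14d^2(p,q_\tau)\le d^2(u,p)-d^2(u,V_\tau)\to0.$$

Next, write $\tau_j=\log(j+4)$, $\bar x_j=P_Dx_j$, $d_j=d(v_j,D)$ and $r_j=d(v_j,Tv_j)$. By B5, $d(x_j,\bar x_j)\le d_j$. By (1.3) and B6, $d(x_j,y_j)$ and $d(x_j,z_j)$ are $O(\lambda_j)$. Hence (1.1), (1.3), B5 and B6 give, uniformly in $q\in D$,
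$$d^2(z_j,q)\le d^2(v_j,q)-\gamma^2r_j^2+2\lambda_jf(\bar x_j,q)+O(\lambda_jd_j+\lambda_j^2).$$
Also $d^2(u,z_j)=d^2(u,\bar x_j)+O(d_j+\lambda_j)$ and $\alpha_j\le\min\{\frac12,\lambda_j\}$. Another use of (1.1) yields a constant $c$, independent of $j$ and $q$, such that
$$d^2(v_{j+1},q)\le(1-\alpha_j)d^2(v_j,q)+\alpha_jf_{\tau_j}(\bar x_j,q)+\big[c\lambda_jd_j-\tfrac12\gamma^2r_j^2\big]+c\lambda_j^2.\tag{4.2}$$
If the bracket is positive, then $r_j^2\le2c\gamma^{-2}\lambda_j\operatorname{diam}C$, and the error bound gives $d_j=O(\lambda_j^{\theta/2})$. So the last two terms are bounded above by $O(\lambda_j^{1+\theta/2})$, which is $o(\alpha_j)$.

Take $q=q_{\tau_n}$ and $n-\lfloor n^{3/4}\rfloor\le j<n$. Then $\tau_n-\tau_j=O(n^{-1/4})$, and so
$$f_{\tau_j}(\bar x_j,q)\le f_{\tau_n}(\bar x_j,q)+O(n^{-1/4})\le O(n^{-1/4}).$$
Iterating (4.2) over these $j$ gives
$$d^2(v_n,q_{\tau_n})\le(\operatorname{diam}C)^2\exp\Big(-\frac{\lfloor n^{3/4}\rfloor}{\sqrt{n+4}}\Big)+o(1)\to0.$$
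Thus $v_n\to p$. Finally, $d(x_n,p)\le d(v_n,p)$. $\square$

Our first example has an active constraint. It uses the moving balls of [15, Example 4.4], now in an arbitrary Hadamard space.

**EXAMPLE 4.4.** Let $C=X$ contain points $o,a$ with $d(o,a)>4$, and put
$$K(x)=\{y:d(o,y)\le2+\tfrac12d(o,x)\},\qquad f(x,y)=d^2(a,y)-d^2(a,x).$$
Then $D$ is the closed ball of radius $4$ about $o$. We have $D\subset K(x)$ for $x\notin D$, and $d(x,D)=2d(x,Tx)$ for all $x$. Thus B5 and R2 hold, and B1–B4, B6 and B7 are immediate.

The only equilibrium point over $C$ is $a\notin D$. So $S^*=\emptyset$ and the theorems of [15] do not apply. In contrast, $V=\{P_Da\}$, and Theorems 3.4 and 4.2 give convergence to this solution.

**EXAMPLE 4.5.** Condition B7 cannot be omitted. Let $C=[0,1]$, $f(x,y)=x-y$, $K(0)=C$ and $K(x)=\{0\}$ for $x>0$. Then B1–B6 and all of R1–R3 hold, and $V=D=\{0\}$. But $f(0,1)<0$, so $S(f,K)=\emptyset$.

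**EXAMPLE 4.6.** The exponent $1$ in R2 cannot be lowered. Fix $\nu\in(0,1]$, and let $C$ be the closed unit ball of the Hilbert space $\mathbb R\times\ell^2$. The closed unit ball of $\ell^2$ retracts continuously onto its sphere [11]. Hence there is a continuous map $N$ from $\ell^2$ to its unit sphere with $N(w)=w/\|w\|$ for $\|w\|\ge1$. For $a>0$, considering the cases $\|w\|\ge a$ and $\|w\|<a$ shows that
$$\langle N(w/a),w\rangle\ge\|w\|-2a.$$
For $x=(t,w)\in C\setminus\{0\}$, put
$$n(x)=\big(t\|x\|^{\nu-1},\ N(8w/\|x\|^{1+\nu})\big),\qquad K(x)=\{y\in C:\langle n(x),y\rangle\le0\},$$
and let $K(0)=[-1,1]\times\{0\}$. Then $1\le\|n(x)\|\le\sqrt2$.

The projection onto a half-space containing $0$ maps $C$ into itself. Therefore, for $y\in C$ and $x\neq0$,
$$d(y,K(x))=\frac{\max\{\langle n(x),y\rangle,0\}}{\|n(x)\|}.$$
This is continuous in $x\ne0$, and it is at most $\|x\|^\nu$ when $y\in K(0)$. So B7 holds. Since $\|w\|\ge\|w\|^2\|x\|^{\nu-1}$,
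$$\langle n(x),x\rangle\ge t^2\|x\|^{\nu-1}+\|w\|-\tfrac14\|x\|^{1+\nu}\ge\tfrac34\|x\|^{1+\nu}.$$
Thus $d(x,Tx)\ge\frac12\|x\|^{1+\nu}$. It follows that $D=\{0\}$, that $K$ is demiclosed, and that $K$ has an error bound with exponent $1/(1+\nu)$. This exponent can be arbitrarily close to $1$. Since $0\in K(x)$ for all $x$, $K$ is quasi-nonexpansive.

Finally, let $e=(1,0)$ and $f(x,y)=\langle e,x-y\rangle$. Then B1–B7 hold and $V=\{0\}$. However, $e\in K(0)$ and $f(0,e)=-1$, so $S(f,K)=\emptyset$.
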